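# The Inertia Threshold 4/5 for a Two-Step Proximal Method with Diminishing Stepsizes, and the Role of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial two-step proximal method of ur Rehman, Kumam, Argyros, Shutaywi and Shah solves strongly pseudomonotone equilibrium problems of Lipschitz type using vanishing, non-summable stepsizes and a half-space in place of the feasible set. Its convergence is known for nondecreasing inertial parameters with limit $\alpha<1/6$. We prove strong convergence for $\alpha<4/5$, provided that the stepsizes are nonincreasing or the subgradients of the bifunction grow at most linearly. The bound is sharp: for every $\alpha\in[4/5,1)$, with suitable nonincreasing stepsizes, the method fails on a strongly monotone linear variational inequality over a regular hexagon. The bound can be improved on a given polytope if and only if no regular hexagon is both a section and the orthogonal projection of that polytope. For Lipschitz strongly pseudomonotone variational inequalities over a ball or an orthant, every $\alpha<1$ is admissible. For $\alpha$ close to one, the method can cycle on a three-dimensional box with a suitable bifunction and starting points.

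**Keywords:** equilibrium problems; subgradient extragradient method; inertial methods; strong convergence; sharp parameter bounds; variational inequalities

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal of $K\times K$. The equilibrium problem [1] is to

$$\text{find } p^*\in K \text{ such that } f(p^*,y)\ge0\quad\text{for all } y\in K. \tag{1}$$

It includes variational inequalities, complementarity problems and Nash equilibria.

Lyashko and Semenov [2] extended Popov's method [3] to (1). Their scheme solves two convex programs over $K$ per iteration. Censor, Gibali and Reich [4] showed how to replace $K$ by a supporting half-space in one of the two extragradient steps, and Malitsky and Semenov [5] did so for Popov's method. For strongly pseudomonotone problems, Hieu [6] used vanishing stepsizes, which require no knowledge of the constants of $f$.

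Inertial methods go back to Polyak [7]. The classical bound on the inertial parameter for monotone problems is the value $1/3$ of Alvarez and Attouch [8]. Hieu [9] obtained this bound for a one-step method with vanishing stepsizes, and Izuchukwu, Ogwo and Zinsou [10] obtained larger ranges for a subgradient extragradient method by adding under-relaxation. Algorithm 2 of ur Rehman et al. [11] combines Popov's scheme, the half-space, vanishing stepsizes and inertia. Their Theorem 2 gives strong convergence for $\alpha<1/6$.

That algorithm has an unusual feature. Its half-space is built from the current iterate, but is applied to the extrapolated one. The constraint can therefore feed the motion even when the stepsizes are negligible. This suggests a question that, to our knowledge, has not been considered:

*How much inertia can this method tolerate, and how does the answer depend on the shape of $K$?*

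Under the hypotheses of [11], stated in Section 3, we prove the following.

- The method converges for $\alpha<4/5$ if $\limsup\lambda_{n+1}/\lambda_n\le1$, or if the subgradients of $f$ grow at most linearly on $K$ (Theorem 1).
- For each $\alpha\in[4/5,1)$ it fails on a linear problem over a regular hexagon, with suitable nonincreasing stepsizes (Theorem 2).
- Among polytopes, regular hexagons are the only obstruction at $\alpha=4/5$ (Theorem 3).
- Every $\alpha<1$ is admissible on balls, for variational inequalities, and on orthants, under linear growth (Theorem 4). With unrestricted starting points this fails for some boxes (Theorem 5).

Several ideas come from elsewhere. Combining quadratic inequalities into a Lyapunov function follows Lessard, Recht and Packard [12]. Goujaud, Taylor and Dieuleveut [13] used cycles on roots of unity against the heavy-ball method. The potential in Lemma 7 is modelled on the available storage of Willems [14]. For $f=0$, the iteration is the adaptive heavy-ball method of Wang, Johansson and Zhang [15] applied to $\operatorname{dist}(\cdot,K)$, with negative steps replaced by zero.

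Section 2 collects definitions. Section 3 contains the convergence analysis, and Section 4 treats sharpness. Sections 5 and 6 deal with variational inequalities and with Nash–Cournot models.

## 2. Preliminaries

We write $P_K$ for the metric projection, $N_K(x)$ for the normal cone, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

**Definition 1.** The bifunction $f$

1. is *strongly pseudomonotone* on $K$ if there is $\gamma>0$ such that $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for $x,y\in K$;
2. is of *Lipschitz type* on $\mathbb E$ if there are $k_1,k_2>0$ such that, for all $x,y,z\in\mathbb E$,
$$f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2;\tag{2}$$
3. has *linear growth* on a set $S\supset K$ if there is $C$ such that $\|\xi\|\le C(1+\|x\|+\|y\|)$ for all $x\in K$, $y\in S$ and $\xi\in\partial_2f(x,y)$.

**Lemma 1** ([16])**.** *Let $g:\mathbb E\to\mathbb R$ be convex and continuous, $S$ nonempty, closed and convex, and $\lambda>0$. A point $z$ minimizes $\lambda g+\frac12\|x-\cdot\|^2$ over $S$ if and only if $z=P_S(x-\lambda\xi)$ for some $\xi\in\partial g(z)$. In that case $\langle x-z,y-z\rangle\le\lambda(g(y)-g(z))$ for all $y\in S$.*

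**Lemma 2** (Kirszbraun [17])**.** *A Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

## 3. The Algorithm and Its Convergence Analysis

**Algorithm 1** ([11], Algorithm 2)**.**

**Initialization:** Choose $u_{-1},u_0,v_{-1}\in\mathbb E$. For $n\ge0$, perform the following steps.

**Step 1:** Compute
$$v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\tfrac12\|u_n-y\|^2\}.$$

**Step 2:** Take $\omega_n\in\partial_2f(v_{n-1},v_n)$ with $\nu_n:=u_n-\lambda_n\omega_n-v_n\in N_K(v_n)$, and set
$$\Pi_n=\{z:\langle\nu_n,z-v_n\rangle\le0\}.$$

**Step 3:** With $t_n=u_n+\alpha_n(u_n-u_{n-1})$, compute
$$u_{n+1}=\arg\min_{y\in\Pi_n}\{\lambda_nf(v_n,y)+\tfrac12\|t_n-y\|^2\}.$$

The subgradient in Step 2 exists by Lemma 1, and this choice ensures $K\subset\Pi_n$. In [11] the point $u_0$ is not free, but is given by
$$u_0=\arg\min_{y\in K}\{\lambda_0f(v_{-1},y)+\tfrac12\|u_{-1}-y\|^2\}.\tag{3}$$
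Our convergence results hold for every $u_0$, and the counterexample in Theorem 2 respects (3).

**Assumption 1.** The following conditions hold throughout.

- (A1) $f$ is strongly pseudomonotone on $K$, $f(x,x)=0$ on $K$, and (1) has a solution $p^*$, necessarily unique.
- (A2) $f$ is of Lipschitz type on $\mathbb E$.
- (A3) Each $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$, hence continuous.
- (A4) $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
- (A5) The sequence $\alpha_n\ge0$ is nondecreasing, with limit $\alpha<1$.

We say that the method *converges* if $u_n$, $v_n$ and $t_n$ tend to $p^*$ in norm. The letters $c,C$ denote positive constants independent of $n$. Put
$$a_n=u_n-v_n,\qquad b_n=u_{n+1}-v_n,\qquad Z_n=\|a_n\|^2+\|b_n\|^2,$$
$$d_n=u_{n+1}-u_n=b_n-a_n,\qquad w_n=v_n-v_{n-1}=b_{n-1}-a_n,$$
$$\psi_n=-f(v_n,p^*),\qquad \Phi_n=\tfrac12\|u_n-p^*\|^2-\tfrac{\alpha_n}2\|u_{n-1}-p^*\|^2 .$$
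By (A1), $\psi_n\ge\gamma\|v_n-p^*\|^2$. In particular $\Phi_{n+1}\le C(\psi_n+Z_n)$.

**Lemma 3.** *For $n\ge1$,*
$$\|b_n\|^2-\alpha\langle d_{n-1},b_n\rangle\le o(1)\,(Z_n+Z_{n-1}),\tag{4}$$
$$\langle a_n,w_n\rangle\ge\lambda_nf(v_{n-1},v_n),\tag{5}$$
$$\Phi_{n+1}-\Phi_n+\lambda_n\psi_n\le C(Z_n+Z_{n-1}).\tag{6}$$

**Proof.** We have $v_n=P_{\Pi_n}(u_n-\lambda_n\omega_n)$. Lemma 1 therefore gives, for $y\in\Pi_n$,
$$\langle a_n,y-v_n\rangle\le\lambda_n[f(v_{n-1},y)-f(v_{n-1},v_n)],\tag{7}$$
$$\langle d_n-\alpha_nd_{n-1},u_{n+1}-y\rangle\le\lambda_n[f(v_n,y)-f(v_n,u_{n+1})].\tag{8}$$
Taking $y=v_{n-1}$ in (7) gives (5). Taking $y=u_{n+1}$ in (7) and using (2) gives
$$\langle a_n,b_n\rangle\le\lambda_nf(v_n,u_{n+1})+\lambda_n(k_1\|w_n\|^2+k_2\|b_n\|^2).\tag{9}$$
Adding (9) to (8) with $y=v_n$ gives (4), because $\lambda_n\to0$ and $\alpha_n\to\alpha$. Finally, since $\alpha_{n+1}\ge\alpha_n$,
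$$\langle d_n-\alpha_nd_{n-1},u_{n+1}-p^*\rangle\ge\Phi_{n+1}-\Phi_n+\tfrac12\|d_n\|^2-\tfrac{\alpha_n}2\|d_{n-1}\|^2-\alpha_n\langle d_{n-1},d_n\rangle .$$
Adding (9) to (8) with $y=p^*$ now gives (6). □

**Lemma 4.** *Suppose that real numbers $X_n$ satisfy, for large $n$,*
$$X_n\ge\Phi_n+cZ_{n-1},\qquad(1+c\lambda_n)X_{n+1}\le X_n+C\lambda_n^2 .$$
*Then the method converges.*

**Proof.** For each $\eta>0$ we eventually have $X_{n+1}-\eta\le(X_n-\eta)/(1+c\lambda_n)$. By (A4), $\limsup X_n\le0$. The inequality $\|u_n-p^*\|^2\le\alpha\|u_{n-1}-p^*\|^2+2X_n$ then gives $u_n\to p^*$. Hence $\Phi_n\to0$ and $Z_n\to0$. □

Put
$$\varepsilon_n=\lambda_n\big(1+\|v_n-p^*\|+\sqrt{Z_n+Z_{n-1}}\big).$$
We call a nonnegative sequence *damped* if, for some $\rho\in(0,1)$ and all large $n$, it is bounded by a constant multiple of $S_n=\sum_{j=1}^n\rho^{n-j}\varepsilon_j$. The sequences $\varepsilon_n$ and $\lambda_n$ are damped. Since $S_{n-j}\le\rho^{-j}S_n$, sums and delays of damped sequences are damped.

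**Lemma 5.**

*(i) Let $y_n\ge0$ satisfy $y_n\le\theta\max\{y_{n-1},\dots,y_{n-m}\}+e_n$ for large $n$, where $0\le\theta<1$ and $e_n$ is damped. Then $y_n$ is damped.*

*(ii) If $\sqrt{Z_n}$ is damped, the method converges.*

**Proof.** (i) Increase $\rho$ so that $\theta<\rho^m$ and $e_n\le CS_n$. Induction gives $y_n\le C'S_n$ for any sufficiently large $C'\ge C/(1-\theta\rho^{-m})$.

(ii) Let $B_n=S_n^2$, so that $Z_n\le CB_n$. From $S_n=\rho S_{n-1}+\varepsilon_n$ we get $B_n\le\rho B_{n-1}+\varepsilon_n^2/(1-\rho)$. Also $\varepsilon_n^2\le C\lambda_n^2(1+\psi_n+B_n+B_{n-1})$. Hence, for large $n$,
$$B_n-B_{n-1}+c(B_n+B_{n-1})\le C\lambda_n^2(1+\psi_n).$$
Set $X_n=\Phi_n+MB_{n-1}$ with $M$ large. By (6), eventually
$$X_{n+1}-X_n+\tfrac12\lambda_n\psi_n+B_n\le C\lambda_n^2 .$$
Since $X_{n+1}\le C(\psi_n+B_n)$, Lemma 4 applies. □

The constant $4/5$ comes from the next identity. Define
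$$T_n=4\|b_n\|^2+\|b_n-2a_n\|^2,$$
$$Q_n=\|2b_n-b_{n-1}+2a_{n-1}\|^2+\|2a_n+b_n-2b_{n-1}\|^2 .$$
Note that $2Z_n\le T_n\le7Z_n$.

**Lemma 6.** *We have*
$$T_n-T_{n-1}+Q_n+8\langle a_n,w_n\rangle=10\big(\|b_n\|^2-\tfrac45\langle d_{n-1},b_n\rangle\big).\tag{10}$$
*If $\alpha<4/5$, there are $\kappa>0$ and numbers $H_n$ with $cZ_n\le H_n\le CZ_n$ such that, for large $n$,*
$$H_n-H_{n-1}+\tfrac\kappa4(Z_n+Z_{n-1})\le-\tfrac45\lambda_nf(v_{n-1},v_n).\tag{11}$$

**Proof.** Expanding the squares gives
$$T_n-T_{n-1}+Q_n=10\|b_n\|^2+8\|a_n\|^2-8\langle b_{n-1}-a_{n-1},b_n\rangle-8\langle a_n,b_{n-1}\rangle,$$
which is (10).

Let $R_n(\beta)=\|b_n\|^2-\beta\langle d_{n-1},b_n\rangle-\frac45\langle a_n,w_n\rangle$. By (10), $R_n(\frac45)\ge\frac1{10}(T_n-T_{n-1})$. By Young's inequality,
$$R_n(0)\ge\tfrac25\big(Z_n+\|b_n\|^2-\|b_{n-1}\|^2\big).$$
Now $R_n$ is affine in $\beta$. With
$$\kappa=\tfrac25(1-\tfrac54\alpha),\qquad H_n=\tfrac\alpha8T_n+\kappa\|b_n\|^2+\tfrac\kappa2Z_n,$$
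it follows that $R_n(\alpha)\ge H_n-H_{n-1}+\frac\kappa2(Z_n+Z_{n-1})$. Bounding $R_n(\alpha)$ from above by (4) and (5) gives (11). □

Assumption 1 does not restrict the growth of $f$. The next lemma compensates for this by showing that the right side of (11) telescopes, up to small errors.

**Lemma 7.** *For every $\epsilon>0$ there are a constant $C_\epsilon$ and numbers $0\le P_n\le(1+2k_2/\gamma)\psi_n$ such that, for $n\ge1$,*
$$-f(v_{n-1},v_n)\le P_{n-1}-P_n+\epsilon\psi_n+C_\epsilon\|w_n\|^2 .$$

**Proof.** Fix an integer $m\ge2k_2/(\gamma\epsilon)$. Consider a block of indices $(s,t]$ with $s\ge0$ and $t-s\le m$, and let $\Omega=\sum_{s<n\le t}\|w_n\|^2$. Apply (2) to the triples $(v_s,v_{n-1},v_n)$ for $s<n\le t$, and then to $(v_s,v_t,p^*)$. This gives
$$\psi_t-\psi_s\le\sum_{s<n\le t}f(v_{n-1},v_n)+C_m\Omega+k_2\|v_t-p^*\|^2,\tag{12}$$
where $C_m$ depends only on $m,k_1,k_2$. Moreover,
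$$\|v_t-p^*\|^2\le\tfrac2\gamma\psi_n+2m\Omega\qquad(s\le n\le t).\tag{13}$$

Given $i<j$, split $(i,j]$ into a first block of length at most $m$, followed by blocks of length $m$. On the first block use (13) with $n=i$. On each later block average (13) over $s<n\le t$. Put $C_\epsilon=C_m+2mk_2$ and
$$g_n=f(v_{n-1},v_n)+\epsilon\psi_n+C_\epsilon\|w_n\|^2 .$$
Summing (12) over the blocks yields
$$\sum_{n=i+1}^jg_n\ge\psi_j-(1+2k_2/\gamma)\psi_i .$$
Thus $P_i=\sup_{j\ge i}\big(-\sum_{n=i+1}^jg_n\big)$ satisfies the stated bounds. By its definition, $P_{n-1}\ge P_n-g_n$. □

**Theorem 1.** *Let Assumption 1 hold with $\alpha<4/5$. Suppose that*

*(a) $\limsup\lambda_{n+1}/\lambda_n\le1$, or*

*(b) $f$ has linear growth on $K$.*

*Then Algorithm 1 converges from all starting points.*

**Proof.** (a) Add a large multiple $M$ of (11) to (6). With $Y_n=\Phi_n+MH_{n-1}$ and $\beta=4M/5$, we obtain, for large $n$,
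$$Y_{n+1}-Y_n+\lambda_n\psi_n+Z_n+Z_{n-1}\le-\beta\lambda_nf(v_{n-1},v_n).$$
Apply Lemma 7 with $\epsilon=1/(4\beta)$ and set $X_n=Y_n+\beta\lambda_nP_{n-1}$. We have $\lambda_nC_\epsilon\|w_n\|^2=o(1)(Z_n+Z_{n-1})$. By (a), we also have $(\lambda_{n+1}-\lambda_n)P_n\le o(1)\lambda_n\psi_n$. Hence, eventually,
$$X_{n+1}-X_n\le-\tfrac12(\lambda_n\psi_n+Z_n).$$
Since $X_{n+1}\le C(\psi_n+Z_n)$, Lemma 4 applies.

(b) A subgradient of $f(v_{n-1},\cdot)$ at $v_{n-1}$ gives
$$-\lambda_nf(v_{n-1},v_n)\le C\varepsilon_n\|w_n\|\le\tfrac\kappa8(Z_n+Z_{n-1})+C\varepsilon_n^2 .$$
By (11), $H_n\le\theta H_{n-1}+C\varepsilon_n^2$ for some $\theta\in(0,1)$. Take square roots and apply Lemma 5. □

**Remark 1.** Condition (a) holds for every nonincreasing sequence of stepsizes, including those tested in [11]. It is not listed among the hypotheses there, although the passage to inequality (57) of that paper uses $\lambda_{n+1}\le\lambda_n$.

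## 4. Sharpness of the Bound and the Polytopes That Attain It

For $f(x,y)=\langle Gx,y-x\rangle$, Algorithm 1 reads
$$v_n=P_K(u_n-\lambda_nGv_{n-1}),\qquad u_{n+1}=P_{\Pi_n}(t_n-\lambda_nGv_n),\tag{14}$$
with $\omega_n=Gv_{n-1}$. Identify $\mathbb R^2$ with $\mathbb C$, let $\zeta=e^{i\pi/3}$, and consider
$$H_0=\{x:\langle x,\zeta^n\rangle\le1\text{ for all }n\},\qquad Gx=(\tfrac12-i\sqrt3)\,x .$$
The set $H_0$ is a regular hexagon. The operator $G$ is linear and strongly monotone, and $p^*=0$.

**Theorem 2.** *Let $\alpha_n\equiv\alpha\in[4/5,1)$. There are nonincreasing stepsizes satisfying (A4) and starting points satisfying (3) for which iteration (14) on $H_0$ has $\|v_n\|\ge1$ for all $n\ge1$.*

**Proof.** Write $[a,b]_n=\zeta^n(a+i\sqrt3\,b)$. Then
$$[a,b]_{n-1}=\big[\tfrac{a+3b}2,\tfrac{b-a}2\big]_n,\qquad -G[a,b]_n=\big[-\tfrac a2-3b,\ a-\tfrac b2\big]_n .\tag{15}$$
If $a>1$ and $|b|\le\frac13$, the projection of $[a,b]_n$ onto $H_0$ is $[1,b]_n$. The associated half-space consists of the points whose first coordinate in frame $n$ is at most $1$. We construct a run with
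$$v_n=[1,x_n]_n,\qquad u_{n+1}=[1,y_n]_n\qquad(n\ge1).$$

*The numbers $x_n$, $y_n$ and $\lambda_n$.* Put
$$y^*=\frac1{2\alpha-1}\in(1,\tfrac53],\qquad x^*=\frac{y^*-1}2\in(0,\tfrac13].$$
For a small $\delta>0$, let $\delta_n=\delta/(n+30)$ and $y_n=y^*-\delta_n>1$ for $n\ge0$. For $n\ge2$ let
$$\ell_n=\tfrac{1+\alpha}2\delta_{n-1}+\tfrac\alpha2\delta_{n-2}-\delta_n .$$
The ratio $\ell_n/\delta_n$ is less than $1$ and decreases to $\alpha-\frac12$. We claim that
$$0\le x^*-\tfrac12\delta_{n-1},\qquad x^*-\tfrac12\delta_{n-1}+\tfrac75\ell_n\le\tfrac13 .\tag{16}$$
The first inequality holds for small $\delta$, and so does the second if $\alpha>4/5$. If $\alpha=4/5$, the second follows from
$$\frac{\ell_n}{\delta_{n-1}}=\frac3{10}+\frac{2}{5(n+28)}+\frac1{n+30}<\frac5{14}.$$

Set $x_1=0$. Given $x_{n-1}\in[0,\frac13]$, the continuous map
$$x\mapsto x^*-\tfrac12\delta_{n-1}+\ell_n\frac{3+5x_{n-1}}{4-2x}$$
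sends $[0,\frac13]$ into itself, by (16). Let $x_n$ be a fixed point and put $\lambda_n=\ell_n/(1-x_n/2)$. Then, for $n\ge2$,
$$x_n=\frac{y_{n-1}-1}2+\lambda_n\frac{3+5x_{n-1}}4,\tag{17}$$
$$y_n=\frac{1+\alpha}2y_{n-1}+\frac\alpha2y_{n-2}-\frac12+\lambda_n\Big(1-\frac{x_n}2\Big).\tag{18}$$
The stepsize $\lambda_n$ lies between $(\alpha-\frac12)\delta_n$ and $\frac65\delta_n$, so (A4) holds. Since $|x_n-x^*|\le2\delta_n$, for $\delta<1/4$ we also have
$$\frac{\lambda_{n+1}}{\lambda_n}\le\frac{n+30}{n+31}(1+4\delta_n)<1 .$$
Finally, put $\lambda_0=\lambda_1=y_1>1$.

*The first two iterations.* Choose
$$u_0=-\zeta,\qquad \lambda_0Gv_{-1}=u_0,\qquad u_{-1}=-\Big(1+\frac{y_0+2}\alpha\Big)\zeta .$$
Then $u_{-1}-\lambda_0Gv_{-1}=-\alpha^{-1}(y_0+2)\zeta$ projects to $u_0$, so (3) holds. We get $v_0=0$, $\Pi_0=\mathbb C$, $u_1=(y_0+1)\zeta$ and $v_1=\zeta=[1,0]_1$. Next,
$$t_1-\lambda_1Gv_1=\big[\,y_0+1+\alpha(y_0+2)-\tfrac{y_1}2,\ y_1\big]_1 .$$
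Its first coordinate exceeds $1$, so $u_2=[1,y_1]_1$.

*The induction.* Let $n\ge2$. By (15),
$$u_n=\big[\tfrac{1+3y_{n-1}}2,\tfrac{y_{n-1}-1}2\big]_n,\qquad u_{n-1}=\big[z_n,-\tfrac{y_{n-2}+1}2\big]_n,$$
where $z_2=(y_0+1)/2$ and $z_n=(3y_{n-2}-1)/2$ for $n\ge3$. In both cases $z_n<2$. So in frame $n$ the first coordinates of $u_n$ and $t_n$ exceed $2$. For small $\delta$, those of $u_n-\lambda_nGv_{n-1}$ and $t_n-\lambda_nGv_n$ exceed $1$.

By (15) and (17), the second coordinate of $u_n-\lambda_nGv_{n-1}$ is $x_n$. Hence $v_n=[1,x_n]_n$. By (15) and (18), the second coordinate of $t_n-\lambda_nGv_n$ is $y_n$. Hence $u_{n+1}=[1,y_n]_n$. □

**Remark 2.** The half-space is what sustains this motion. If $\Pi_n$ is replaced by $H_0$ in (14), then $\|d_n\|\le\alpha\|d_{n-1}\|+\lambda_n\|Gv_n\|$, so $d_n\to0$.

**Definition 2.** A polytope $K\subset\mathbb R^d$ is *hexagonal* if there is a regular hexagon $H$ with $H\subset K\subset H+H^\perp$. Here $H^\perp$ is the subspace orthogonal to the plane of $H$.

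Equivalently, $H$ is both a planar section of $K$ and the orthogonal projection of $K$ onto that plane. In the next lemma the vectors are arbitrary, and $Z_j,Q_j$ are defined by the formulas of Section 3.

**Lemma 8.** *Let $K$ be a polytope that is not hexagonal. There is a constant $C_K>0$ with the following property. Let $v_j\in K$ and $a_j,b_j\in\mathbb R^d$ for $0\le j\le6$. For $1\le j\le6$, let $\nu_j\in N_K(v_j)$ and suppose that $w_j:=v_j-v_{j-1}=b_{j-1}-a_j$. Then*
$$\sum_{j=0}^6Z_j\le C_K\sum_{j=1}^6\Delta_j,\qquad \Delta_j:=Q_j+|\langle a_j,w_j\rangle|+\|a_j-\nu_j\|^2 .$$

**Proof.** Suppose not. Then there is a sequence of such data with $\sigma^2:=\sum Z_j>0$ and $\sigma^{-2}\sum\Delta_j\to0$. A polytope has finitely many normal cones. We may therefore pass to a subsequence along which each $N_K(v_j)$ is constant, each $v_j$ converges, and
$$a_j/\sigma\to\bar a_j,\qquad b_j/\sigma\to\bar b_j,\qquad w_j/\sigma\to\bar w_j .$$
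For $1\le j\le6$ we then have $\bar a_j\in N_K(v_j)$ along the whole subsequence, and
$$\bar a_j=\tfrac12\bar a_{j-1}+\tfrac34\bar b_{j-1},\qquad \bar b_j=\tfrac12\bar b_{j-1}-\bar a_{j-1},\qquad \bar w_j=\tfrac12\bar b_j,\qquad \langle\bar a_j,\bar b_j\rangle=0 .$$
The recursion is invertible, so $(\bar a_1,\bar b_1)\ne0$. Orthogonality for $j=1,2$ gives $\|\bar a_1\|^2=\frac34\|\bar b_1\|^2$. After identifying the plane of $\bar a_1,\bar b_1$ with $\mathbb C$, we obtain
$$\bar a_j=\sqrt3\,\ell\,\zeta^j,\qquad \bar w_j=i\ell\zeta^j\qquad\text{for some }\ell>0 .$$

Since $\bar a_1=-\bar a_4$,
$$\max_K\langle\bar a_4,\cdot\rangle-\min_K\langle\bar a_4,\cdot\rangle=\langle\bar a_4,v_4-v_1\rangle=\sigma\,(3\ell^2+o(1)).$$
The left side is constant along the subsequence, so $\sigma$ has a positive finite limit. The limits of the $v_j$ are therefore the vertices of a regular hexagon $H\subset K$. The outer normals $\bar a_j$ of its sides are normal to $K$ at these vertices. Hence $K\subset H+H^\perp$, a contradiction. □

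**Theorem 3.** *Let $K\subset\mathbb R^d$ be a polytope.*

*(i) If $K$ is not hexagonal, there is $\eta>0$, depending only on $K$, such that Algorithm 1 converges whenever Assumption 1 holds with $\alpha\le4/5+\eta$.*

*(ii) If $K$ is hexagonal, then for each constant $\alpha\in[4/5,1)$ it fails to converge for some strongly monotone affine variational inequality on $K$, with suitable nonincreasing stepsizes satisfying (A4) and starting points satisfying (3).*

**Proof.** (i) For $x\in K$, inequality (2) and $f(x,p^*)\le0$ give
$$f(x,y)\le f(p^*,y)+k_1\|x-p^*\|^2+k_2\|y-p^*\|^2 .$$
Convexity gives $f(x,y)\ge-f(x,2x-y)$. Thus the functions $f(x,\cdot)$, $x\in K$, are uniformly bounded on bounded sets, and their subgradients are uniformly bounded on $K$. Theorem 1(b) therefore covers $\alpha<4/5$.

Let $\eta=\min\{1/(48C_K),1/10\}$ and $4/5\le\alpha\le4/5+\eta$. We have $\|a_n-\nu_n\|\le C\lambda_n$ and $\langle\nu_n,w_n\rangle\ge0$. Hence
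$$\langle a_n,w_n\rangle\ge|\langle a_n,w_n\rangle|-C\lambda_n\|w_n\| .$$
Also $|\langle d_{n-1},b_n\rangle|\le Z_n+Z_{n-1}$. Now (4), (10) and Young's inequality give, for large $n$,
$$T_n-T_{n-1}+\Delta_n\le12\eta(Z_n+Z_{n-1})+C\lambda_n^2 .$$
Summing six consecutive inequalities and using Lemma 8, we get
$$T_n-T_{n-6}+\frac1{2C_K}\sum_{j=n-6}^nZ_j\le C\sum_{j=n-5}^n\lambda_j^2 .$$
Since $Z_{n-6}\ge T_{n-6}/7$, it follows that $\sqrt{T_n}\le\theta\sqrt{T_{n-6}}+C\sum_{j=n-5}^n\lambda_j$ for some $\theta\in(0,1)$. Lemma 5 completes the proof.

(ii) After a similarity we may assume $H=H_0\times\{0\}$. Extend $G$ by the identity on $H^\perp$. On the plane of $H$ we have $P_K=P_H$, so the run of Theorem 2 is also a run on $K$. □

## 5. Application to Variational Inequality and Complementarity Problems

Let $G:\mathbb E\to\mathbb E$ be Lipschitz continuous. Suppose that $f(x,y)=\langle Gx,y-x\rangle$ is strongly pseudomonotone on $K$ and that (1) has a solution. Then (A1)–(A3) hold and $f$ has linear growth on $\mathbb E$. Theorems 1 and 2 give the following.

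**Corollary 1.** *Let $\alpha_n\equiv\alpha\in[0,1)$. Iteration (14) converges for all such $K$ and $G$, all stepsizes satisfying (A4) and all starting points if and only if $\alpha<4/5$.*

On two standard feasible sets the restriction disappears. The second is the setting of complementarity problems.

**Theorem 4.** *Under Assumption 1, Algorithm 1 converges for every $\alpha<1$ in each of the following cases.*

*(i) $K$ is a closed ball in $\mathbb E$ and $f(x,y)=\langle Gx,y-x\rangle$ with $G$ Lipschitz continuous.*

*(ii) $K=\mathbb R^d_+$ and $f$ has linear growth on $\mathbb R^d$.*

**Proof.** By Lemma 1, $u_{n+1}=P_{\Pi_n}(t_n-\lambda_n\xi_n)$ for some $\xi_n\in\partial_2f(v_n,u_{n+1})$. In both cases $\lambda_n(\|\omega_n\|+\|\xi_n\|)\le C\varepsilon_n$. Since $P_{\Pi_n}$ is nonexpansive and $\operatorname{dist}(u_n,K)\le\|b_{n-1}\|$,
$$\|b_n\|\le\alpha\|d_{n-1}\|+C\varepsilon_n,\qquad\|a_n\|\le\|b_{n-1}\|+C\varepsilon_n .\tag{19}$$
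By Lemma 5, it suffices to show that $\|d_n\|$ is damped. Below, $e_n$ denotes a damped sequence that may change from line to line.

(i) We may take $K$ to be the unit ball. The vectors $\omega_n$ and $\xi_n$ are bounded, and
$$d_n=\alpha_nd_{n-1}-\lambda_n\xi_n-\sigma_nv_n,\qquad 0\le\sigma_n\le\|a_n\|+\|d_{n-1}\|+C\lambda_n .$$
If $\sigma_n>0$, then $\|v_n\|=1$, $\langle b_n,v_n\rangle=0$, and $u_n-\lambda_n\omega_n=\varrho_nv_n$ with $\varrho_n>1$.

Consider the angular momentum $L_n=\|u_n\wedge d_n\|$, where $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. We have $u_n\wedge d_{n-1}=u_{n-1}\wedge d_{n-1}$ and $\|u_n\|\le1+\|a_n\|$. When $\sigma_n>0$, we also have $\|u_n\wedge v_n\|\le C\lambda_n$. Thus $L_n\le\alpha L_{n-1}+C\varepsilon_n$, and $L_n$ is damped.

If $\sigma_n=0$, then $\|d_n\|\le\alpha\|d_{n-1}\|+e_n$. If $\sigma_n>0$, the component of $d_n$ orthogonal to $v_n$ has norm
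$$\|v_n\wedge d_n\|\le\|(u_n-\lambda_n\omega_n)\wedge d_n\|\le L_n+C\varepsilon_n .$$
The component along $v_n$ has norm $|\langle a_n,v_n\rangle|\le\alpha\|d_{n-2}\|+e_n$, by (19). In either case
$$\|d_n\|\le\alpha\max\{\|d_{n-1}\|,\|d_{n-2}\|\}+e_n,$$
so $\|d_n\|$ is damped.

(ii) Write $x^-=\max\{-x,0\}$, taken componentwise, and let $m_n=(u_n-\lambda_n\omega_n)^-=-\nu_n$. Then $\|m_n-u_n^-\|\le C\varepsilon_n$ and $\Pi_n=\{z:\langle m_n,z\rangle\ge0\}$. Moreover,
$$d_n=\alpha_nd_{n-1}-\lambda_n\xi_n+s_nm_n\quad\text{for some } s_n\ge0 .\tag{20}$$
Since $s_nm_n\ge0$, we have $\|d_n^-\|\le\alpha\|d_{n-1}^-\|+C\varepsilon_n$. So $\|d_n^-\|$ is damped. Taking negative parts in $u_{n+1}=u_n+d_n$ then gives
$$\|m_{n+1}\|\le\max\{1-s_n,0\}\,\|m_n\|+e_{n+1}.\tag{21}$$

Suppose that $s_n<\frac12$ and $m_n\ne0$. We have $\langle m_n,u_n\rangle=-\|m_n\|^2+\lambda_n\langle m_n,\omega_n\rangle$ and $-\langle m_n,u_{n-1}\rangle\le\|m_n\|\,\|u_{n-1}^-\|$. Hence (20) gives
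$$0\le\frac{\langle m_n,u_{n+1}\rangle}{\|m_n\|}\le-(\tfrac12+\alpha_n)\|m_n\|+\alpha_n\|m_{n-1}\|+e_n .$$
Thus $\|m_n\|\le\frac23\|m_{n-1}\|+e_n$ in this case. Together with (21), this shows that in every case
$$\|m_{n+1}\|\le\tfrac23\max\{\|m_n\|,\|m_{n-1}\|\}+e_{n+1}.$$
So $\|m_n\|$ is damped. Consequently,
$$s_n\|m_n\|=\operatorname{dist}(t_n-\lambda_n\xi_n,\Pi_n)\le\|u_n^-\|+\|d_{n-1}^-\|+C\varepsilon_n$$
is damped as well. By (20), so is $\|d_n\|$. □

## 6. Nash–Cournot Models and Box Constraints

### 6.1. The Oligopolistic Equilibrium Model

The oligopoly model considered in [11] has the bifunction
$$f(x,y)=\langle Mx+Ny+r,\,y-x\rangle .$$
Suppose that $N+N^{\mathsf T}$ is positive semidefinite and that the symmetric part of $M-N$ is positive definite. Then $f$ satisfies (A1)–(A3) and has linear growth on $\mathbb R^d$.

**Corollary 2.** *For this model, under (A4) and (A5), Algorithm 1 converges for every $\alpha<1$ if $K=\mathbb R^d_+$. If $K$ is a bounded box, it converges for $\alpha\le4/5+\eta$, where $\eta>0$ depends only on $K$.*

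**Proof.** By Theorems 3 and 4, it suffices to show that a box is not hexagonal. Suppose it is. The outer normal of each side of $H$ is normal to the box along that side. So this normal and the direction of the side have disjoint supports. Each coordinate functional therefore vanishes on the direction or the normal of each of the three pairs of parallel sides. These six lines are distinct, so every coordinate functional vanishes on the plane they span. This is impossible. □

### 6.2. Cycles on Polygons and Boxes

We now show that, for general bifunctions, boxes do not behave like orthants. The runs in this subsection start from a point $u_0\notin K$, so they use the freedom to drop (3).

**Definition 3.** An *$\alpha$-cycle* of $K$ is a sequence $(u_n)$ of period $m\ge3$ such that, with $v_n=P_Ku_n$ and $a_n=u_n-v_n$,
$$u_{n+1}=u_n+\alpha(u_n-u_{n-1})-s_na_n\ \text{ for some } s_n>0,\qquad\langle a_n,u_{n+1}-v_n\rangle=0,$$
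and $\langle a_n,v_n-v_j\rangle>0$ whenever $j\not\equiv n,\,n-1\pmod m$.

**Lemma 9.** *Let $(u_n)$ be an $\alpha$-cycle of a compact convex set $K\subset\mathbb R^d$. There is a bifunction with bounded subgradients satisfying (A1)–(A3) for which $(u_n,v_n)$ is a run of Algorithm 1 with $\alpha_n\equiv\alpha$, for every choice of stepsizes $\lambda_n\le1$.*

**Proof.** We have $\langle a_n-a_j,v_n-v_j\rangle>0$ for $j\not\equiv n$. So for a small $\tau\in(0,\min s_n]$, the map $v_n\mapsto v_n-\tau a_n$ is a strict contraction. Extend it by Lemma 2 to a strict contraction $T$ of $\mathbb R^d$. Then $A=I-T$ is Lipschitz continuous and strongly monotone, and $Av_n=\tau a_n$. Choose $0<\beta<\tau\min_n\langle a_n,v_n-v_{n+1}\rangle$ and put
$$f(x,y)=\max\{\langle A(P_Kx),y-x\rangle,\,-\beta\}.$$

Condition (A3) is clear. For $x,y\in K$, the value $f(x,y)$ has the sign of $\langle Ax,y-x\rangle$. Since $A$ is strongly monotone and $K$ is compact, (A1) follows.

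To check (A2), let $\Lambda=\max_K\|A\|$, so that $|f(x,y)|\le\Lambda\|x-y\|$. Put $h=\|x-y\|+\|y-z\|$. If $h\le\beta/\Lambda$, all three values of $f$ in (2) come from the linear branch, and (2) follows from the Lipschitz continuity of $A\circ P_K$. Otherwise,
$$f(x,z)-f(x,y)-f(y,z)\le2\Lambda h\le2\Lambda^2h^2/\beta .$$

Finally, $f(v_{n-1},\cdot)$ is constant near $v_n$. So Step 1 returns $P_Ku_n$, with $\nu_n=a_n$. Near $u_{n+1}$, the function $f(v_n,\cdot)$ has gradient $\tau a_n$. Since
$$t_n-\lambda_n\tau a_n-u_{n+1}=(s_n-\lambda_n\tau)a_n\in N_{\Pi_n}(u_{n+1}),$$
Step 3 returns $u_{n+1}$. □

**Example 1.** Let $m\ge5$ and $z=e^{2\pi i/m}=\chi+i\sigma$, and put $\tau=\tan(\pi/m)$. Let $K$ be the regular $m$-gon with vertices $v_n=z^n(1+i\tau)$, and set $u_n=z^n\big(\frac{2-\chi}\chi+i\tau\big)$. Then $P_Ku_n=v_n$ and $\langle u_{n+1},z^n\rangle=1$. Also
$$d_n=\tfrac{2\tau}\chi z^n(-\sigma+i),\qquad d_{n-1}=\tfrac{2\tau}\chi z^n\big(\sigma(1-\chi)+i(\chi+\sigma^2)\big).$$
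So $(u_n)$ is an $\alpha$-cycle for
$$\alpha=\frac1{1+\chi-\chi^2}<1 .$$
For $m=6$ this value is $4/5$. By Lemma 9, failure at $4/5$ thus occurs even with $\lambda_n=1/(n+1)$.

**Theorem 5.** *For every $\alpha<1$ sufficiently close to $1$, there are a box $K\subset\mathbb R^3$, a bifunction with bounded subgradients satisfying (A1)–(A3), and starting points for which Algorithm 1 with $\alpha_n\equiv\alpha$ has period five, for all stepsizes $\lambda_n\le1$.*

**Proof.** By Lemma 9, it suffices to find an $\alpha$-cycle of period five. Take indices modulo $5$ and write $s_n=1+\alpha-q_n$, with $q\in\mathbb R^5$ small.

*One coordinate.* On an interval $I=[-h,0]$, consider the recursion
$$U_{n+1}=U_n+\alpha(U_n-U_{n-1})-s_n(U_n-P_IU_n).$$
We seek a periodic solution of phase $k$, meaning one of the form
$$(U_k,\dots,U_{k+4})=(x,\ y,\ -z,\ -h-x',\ -h-y'),$$
with $x,y,x',y'>0$, $0<z<h$ and $U_k-U_{k-1}=1$. Writing $z'=h+x$, the recursion becomes
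$$y=\alpha(1-x)+q_kx,\qquad z=\alpha x-q_{k+1}y,\qquad h+x'=z+\alpha(y+z),$$
$$y'=\alpha^2(y+z)-\alpha x'+q_{k+3}x',\qquad z'=\alpha x'-q_{k+4}y' .$$
For $(\alpha,q)$ near $(1,0)$, these equations determine $y,z,h,x',y'$ as smooth functions of $(x,\alpha,q)$. At $(\alpha,q)=(1,0)$ they give
$$y=1-x,\quad z=x,\quad h=\tfrac12,\quad x'=z'=x+\tfrac12,\quad y'=\tfrac12-x .$$
The required inequalities thus hold nearby if $0<x<\frac12$. The normalization $y'+z'=1$ is the remaining equation
$$g_k:=\alpha^3-1+\alpha^2(q_kx-q_{k+1}y)+q_{k+3}x'-q_{k+4}y'=0 .$$

At the times $k,\dots,k+4$, the products $(U_n-P_IU_n)(U_{n+1}-P_IU_n)$ are
$$xy,\quad-yz,\quad0,\quad x'y',\quad-y'z' .$$
Their sum is $(1-\alpha)(xy+x'y')+q_{k+1}y^2+q_{k+4}y'^2$.

*Three coordinates.* Take solutions of phases $k=0,3,4$ with parameters $x_k$, and multiply each solution and its interval by $\sqrt{\mu_k}$. Let $F_n=\langle a_n,u_{n+1}-v_n\rangle$ and $\Sigma=F_0+\dots+F_4$. We must solve
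$$(g_0,g_3,g_4,\Sigma)=0,\qquad(F_1,F_2,F_3,F_4)=0.\tag{22}$$

At $(\alpha,q)=(1,0)$, the first group vanishes for all $(x,\mu)$. There $F_n=\phi_n-\phi_{n-1}$, where, with $A(x)=x(1-x)$ and $B(x)=\frac14-x^2$,
$$\phi_0=\mu_0A(x_0),\qquad\phi_1=\mu_3B(x_3),\qquad\phi_2=\mu_4B(x_4),$$
$$\phi_3=\mu_0B(x_0)+\mu_3A(x_3),\qquad\phi_4=\mu_4A(x_4).$$
All the $\phi_n$ equal $1$ at the point
$$(x_0,x_3,x_4)=(\tfrac13,\tfrac1{10},\tfrac14),\qquad(\mu_0,\mu_3,\mu_4)=(\tfrac92,\tfrac{25}6,\tfrac{16}3),$$
so (22) holds there.

The map $(\mu,x)\mapsto(\mu A(x),\mu B(x))$ has nonzero Jacobian for $\mu>0$ and $0<x<\frac12$. Hence the derivative of the second group with respect to $(x,\mu)$ is onto. The derivative of the first group with respect to $(x,\mu)$ is zero. Its derivative with respect to $(q_0,\dots,q_4)$, after multiplying the rows by $6,10,4,6$, is
$$\begin{pmatrix}2&-4&0&5&-1\\0&6&-4&1&-9\\-3&0&3&-1&1\\18&12&4&2&21\end{pmatrix}.$$
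The first four columns have determinant $-2628$. So the derivative of (22) with respect to $(q,x,\mu)$ is onto. By the implicit function theorem, (22) has a nearby solution for every $\alpha$ close to $1$.

It remains to check the strict inequalities in Definition 3. Each $s_n$ is close to $2$. Every residue $n$ equals $k+1$ or $k+4$ for some $k\in\{0,3,4\}$. The corresponding coordinate lies outside its interval at time $n$, and its projection equals that endpoint only at times $n-1$ and $n$. This coordinate makes a positive contribution to $\langle a_n,v_n-v_j\rangle$ for $j\not\equiv n,n-1$, and the other coordinates make nonnegative contributions. □

## 7. Conclusions

For nonincreasing stepsizes, and also for bifunctions of linear growth, the exact inertia threshold of the two-step proximal method of [11] is $4/5$. The obstruction is a motion around a regular hexagon, sustained by the half-space step. Among polytopes, only the hexagonal ones exhibit failure at this value. For Lipschitz strongly pseudomonotone variational inequalities on balls and orthants, every $\alpha<1$ is admissible.

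We have not determined the exact threshold of an individual box or of a regular polygon other than the hexagon. Theorem 1 also makes no claim when its conditions (a) and (b) both fail.
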